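# FASTER RATES AND FALSE FLAT REGIONS FROM THRESHOLDED GAUSSIAN PROCESS PRIORS FOR SHAPE-RESTRICTED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lenk and Choi (2017) model the first or second derivative of a monotone or convex function as a squared Gaussian process. To detect flat regions, they set it to zero below a random threshold. This paper asks what the threshold does when there is no flat region to detect. We study their prior, with the untruncated cosine series and inverse gamma scale, in Gaussian regression on an equally spaced design. Up to logarithms, the worst-case posterior contraction rate over bounded nondecreasing functions is $n^{-1/4}$ without the threshold, $n^{-3/10}$ with their truncated normal threshold, and the minimax $n^{-1/3}$ with an exponential threshold. Over Lipschitz, nondecreasing, convex functions, their threshold improves $n^{-3/8}$ to the minimax $n^{-2/5}$. The gain comes at the expense of the threshold's original purpose. If a monotone truth has one interior jump, or a convex truth has one interior kink, the posterior sets the derivative to zero on almost the whole interval, even when the truth is nowhere flat. If the true derivative is positive and Hölder continuous, the length of this false flat region tends to zero.

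*Key words and phrases:* Convex regression, isotonic regression, minimax rate, posterior contraction, spatial adaptation, spike-and-slab prior.

## 1. Introduction

Shape-restricted functions often have plateaus and abrupt changes: a response may saturate at high doses, and a cost curve may bend sharply at a capacity limit. Neelon and Dunson (2004) allowed for plateaus by setting small slopes of a piecewise linear function to zero. Lenk and Choi (2017) carried this idea over to Gaussian processes. Their "Gamma Prior" takes $f^{(q)}=Z^2$, where $Z$ is a Gaussian process and $q$ is 1 or 2. Their "Spike-and-Slab Prior" takes $f^{(q)}=Z^2I(Z^2>\chi)$, where $\chi$ is unknown. They propose the posterior probability that $Z^2(x)$ is below $\chi$ as a diagnostic for flatness, and they recommend the Gamma Prior when flatness is not at issue. They prove posterior consistency for the Gamma Prior and leave rates open.

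Nearly minimax posterior rates over monotone or convex classes are available for priors on piecewise constant or piecewise affine functions (Han (2021)) and for projected posteriors (Chakraborty and Ghosal (2021)). Gaussian priors have difficulty with local irregularity. Agapiou and Wang (2024) show that no sequence of them is minimax over spatially inhomogeneous Besov classes, and Ročková and Rousseau (2024) show that several hierarchical versions fail to adapt locally. Shi and Kang (2015) and Kang, Reich and Staicu (2018) use thresholded Gaussian processes to select regions where a piecewise smooth signal is nonzero. In that work, as in Lenk and Choi (2017), the threshold serves to represent zeros of the truth.

This paper shows that a threshold placed on a derivative has a second effect. A large threshold hides the process except at isolated peaks, and integration turns each peak into a step. The prior thus contains a free-knot model, although the process has a single, global bandwidth. We determine the resulting worst-case contraction exponents, which depend on the tail of the prior for $\chi$. We also show that one jump or kink makes the posterior use this representation everywhere, so that it reports flatness where there is none. On the Hölder scale, this failure occurs for some functions of every order below $q$. It occurs for no function of order above $q$ with a positive $q$th derivative.

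Section 2 specifies the prior and the true functions. Section 3 gives the rates, Section 4 studies the flatness diagnostic, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. The Spike-and-Slab Model

We observe
$$Y_i=f(x_i)+\epsilon_i,\qquad x_i=\frac{i-1}{n-1},\qquad i=1,\ldots,n, \tag{2.1}$$
with independent $N(0,\sigma^2)$ errors. The true values are $f_0$ and $\sigma_0>0$. We write $\|\cdot\|_n$ for the root mean square over the design and $\|\cdot\|_2$ for the norm of $L^2[0,1]$.

### 2.1. Prior distributions

Let $\varphi_0=1$ and $\varphi_j(x)=\sqrt2\cos(\pi jx)$. For $q=1$ or $2$,
$$f^{(q)}=T_\chi(Z),\qquad T_\chi(z)=z^2I(z^2>\chi),\qquad Z=\sum_{j=0}^\infty\theta_j\varphi_j. \tag{2.2}$$
The constants of integration are $\beta_0=\int_0^1f$ and, when $q=2$, $\alpha=f'(0)$. Following Lenk and Choi (2017), the parameters are conditionally independent with
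$$\theta_0\sim N(0,\sigma v_0^2)I(\theta_0\ge0),\qquad \theta_j\sim N(0,\sigma\tau^2e^{-j\gamma}),\quad j\ge1, \tag{2.3}$$
$\beta_0\sim N(m_\beta,\sigma^2v_\beta^2)$, and $\alpha\sim N(m_\alpha,\sigma^2v_\alpha^2)I(\alpha\ge0)$. The hyperparameters $\sigma,\tau,\gamma,\chi$ are independent. Both $\sigma^2$ and $\tau^2$ are inverse gamma and $\gamma$ is exponential, which is their "T Smoother."

The threshold has *tail order* $p\in[1,\infty)$ if, for positive constants $c$ and $C$ and all $x\ge0$,
$$\Pi(\chi\in dx)\ge ce^{-Cx^p}dx\qquad\text{and}\qquad\Pi(\chi>x)\le Ce^{-cx^p}. \tag{2.4}$$
Their truncated normal prior has $p=2$, and an exponential prior has $p=1$. We let $p=\infty$ denote the Gamma Prior, $\chi\equiv0$, and then read $1/p$ as zero.

### 2.2. True functions

Let $\mathcal F_1(L)$ and $\mathcal F_2(L)$ consist, respectively, of the functions
$$f_0(x)=a_0+\mu_0[0,x]\qquad\text{and}\qquad f_0(x)=a_0+a_1x+\int(x-t)_+\,\mu_0(dt).$$
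Here $|a_0|\le L$, $0\le a_1\le L$, and $\mu_0$ is a measure on $[0,1]$ with mass at most $L$. As $L$ varies, these are all bounded, right-continuous, nondecreasing functions and all Lipschitz, nondecreasing, convex functions.

For a measure $\nu$, let $V_\nu(w)=\iint I(|x-y|\le w)\,\nu(dx)\nu(dy)$. Put $\rho(x)=\sin^2(\pi x)$. For $0\le d<1$ and a constant $A$, consider the conditions
$$V_{\mu_0}(w)\le Aw^d,\qquad 0<w\le1, \tag{2.5}$$
$$V_{\rho\mu_0}(w)\ge w^d/A,\qquad 0<w\le1. \tag{2.6}$$
Every member of $\mathcal F_q(L)$ satisfies (2.5) with $d=0$ and $A=L^2$. We call $f_0$ *singular of order $d$* if both conditions hold. Then $d$ is the correlation dimension of $\mu_0$, and the weight $\rho$ discounts the endpoints. There are three basic examples.

1. If $\mu_0$ has an atom in $(0,1)$, then $d=0$, whatever $f_0$ does elsewhere. The atom is a jump when $q=1$ and a kink when $q=2$.
2. If $f_0^{(q)}(x)=|x-1/2|^{a-1}$ with $0<a<1/2$, then $d=2a$. A cube root centered at $1/2$ is of this type.
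3. Suppose $\mu_0$ is Lebesgue measure plus a Cantor measure of dimension $d$ in $[1/4,3/4]$. Then $f_0$ is singular of order $d$ and Hölder of order $q-1+d$.

## 3. Posterior Contraction Rates

Define
$$b=q-\frac{1-d}2,\qquad \kappa=\max\left\{\frac1{2q+1},\ \frac1{1+2b(1+1/p)}\right\},\qquad r_n=n^{-(1-\kappa)/2}. \tag{3.1}$$
The second term in $\kappa$ is the larger exactly when $(p+1)(1-d)>2q$. Limits of posterior probabilities are in probability under $(f_0,\sigma_0)$.

**Theorem 1.** *Let $1\le p\le\infty$. There is a constant $C$ such that*
$$\Pi\{\|f-f_0\|_n>Cr_n(\log n)^2\mid Y\}\to0,$$
*uniformly over the $f_0\in\mathcal F_q(L)$ that satisfy (2.5).*

**Theorem 2.** *Let $f_0\in\mathcal F_q(L)$ be singular of order $d$, and let $(p+1)(1-d)>2q$. There is a constant $C$ such that*
$$\Pi\{\|f-f_0\|_n\le r_n(\log n)^{-C}\mid Y\}\to0.$$
*If also $p<\infty$, then $(\log n)^{-C}\le\chi\, n^{-\kappa/p}\le(\log n)^C$ with posterior probability tending to one.*

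The minimax rate over $\mathcal F_q(L)$ is at least $n^{-q/(2q+1)}$, because the class contains a translate of a ball of $C^q$ functions (Stone (1982)). No posterior contracts uniformly faster than the minimax rate (Ghosal, Ghosh and van der Vaart (2000), Theorem 2.5). Taking $d=0$ in Theorems 1 and 2 therefore determines the worst-case exponent over $\mathcal F_q(L)$. It is
$$\min\left\{\frac q{2q+1},\ \frac{(2q-1)(p+1)}{2(2qp+2q-1)}\right\}.$$

Table 1. Worst-case contraction rates, up to logarithmic factors.

| Class | Gamma Prior | Normal threshold | Exponential threshold | Minimax |
|---|---|---|---|---|
| Monotone, $\mathcal F_1(L)$ | $n^{-1/4}$ | $n^{-3/10}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Convex, $\mathcal F_2(L)$ | $n^{-3/8}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |

The prior is nearly minimax over $\mathcal F_q(L)$ if and only if $p\le2q-1$. The published Spike-and-Slab Prior thus needs no modification for convex regression. For monotone regression, an exponential threshold suffices.

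An informal calculation explains (3.1). Suppose $f^{(q)}$ consists of $K$ pulses of height $\chi$ and width $w$. They carry a mass of order one when $w=1/(K\chi)$. Their negative log prior probability is about $K+\chi^p$, which suggests $\chi=K^{1/p}$. The prior then resolves features of width $K^{-1-1/p}$ for the price at which the Gamma Prior resolves width $K^{-1}$. The squared approximation error is $K^{-2q}+w^{2b}$, and equating it to $K/n$ gives $K=n^\kappa$.

## 4. Testing for Flat Regions

Let $E=\{x\in[0,1]:Z^2(x)\le\chi\}$ be the set on which $f^{(q)}$ vanishes, and let $|E|$ be its length. The diagnostic of Lenk and Choi (2017) is $\pi_n(x)=\Pi(x\in E\mid Y)$. Its integral is the posterior mean of $|E|$.

**Theorem 3.** *Let $1\le p<\infty$, and let $f_0\in\mathcal F_q(L)$ be singular of order $d<1$. There is an $\eta>0$ such that*
$$\Pi\{\chi>n^\eta\text{ and }|E|>1-n^{-\eta}\mid Y\}\to1.$$
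*In particular, $\int_0^1\pi_n(x)\,dx\to1$.*

For example, let $f_0(x)=x+I(x\ge1/2)$ and use the published prior with $q=1$. The posterior is consistent for $f_0$, and $\chi$ grows like $n^{1/5}$. Yet the posterior probability that the slope is zero tends to one in $L^1[0,1]$, although the true slope is one away from the jump.

Model comparison does not reveal the error. An equal mixture of $\chi=0$ and the threshold prior still satisfies (2.4). Applying Theorem 3 to this mixture shows that the Bayes factor for the Spike-and-Slab Prior against the Gamma Prior tends to infinity at every singular $f_0$.

**Theorem 4.** *Let $1\le p<\infty$ and $f_0\in\mathcal F_q(L)$. Suppose $\mu_0$ has a density $f_0^{(q)}$ that is positive on $[0,1]$ and Hölder continuous of some order $a\in(0,1]$. Then $\Pi(|E|\ge\delta\mid Y)\to0$ for every $\delta>0$. In particular, $\int_0^1\pi_n(x)\,dx\to0$.*

Together with the third example of Section 2.2, these theorems show that the critical Hölder order for false flatness is $q$.

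## 5. Conclusion

The threshold of Lenk and Choi (2017) improves the worst-case estimation rate by a power of $n$. For irregular functions it does so by replacing the derivative with sparse pulses, after which $\pi_n$ no longer describes the truth. A posterior for $\chi$ that lies far above the typical size of the fitted derivative is a natural warning sign.

The results are asymptotic and concern the untruncated series. At a jump, the construction for the normal threshold uses frequencies of order $n^{3/5}$, so it does not describe an implementation with a fixed number of basis functions. We have not treated the Lasso Smoother or optimized the logarithmic factors. Whether $\pi_n$ detects the true flat regions of a smooth function remains open.

## Supplementary Materials

### S1. Reduction to prior probabilities

Write $\ell=\log n$, $N=n^{1/(2q+1)}$, $\mathcal S=[\sigma_0/2,2\sigma_0]$, and $\mu(dx)=f^{(q)}(x)dx$. Throughout, $n$ is large. The constants $c$, $C$, and those implied by $\lesssim$ do not depend on $n$ or on the hyperparameters. An event is *typical* if its posterior probability tends to one. We drop the restriction $\theta_0\ge0$, which does not change the law of $Z^2$ given the hyperparameters.

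Since $f$ and $f_0$ are nondecreasing, comparison at neighboring design points gives
$$\|f-f_0\|_2\lesssim\|f-f_0\|_n+n^{-1/2}. \tag{S.1}$$
If $\psi$ is smooth and $\psi,\ldots,\psi^{(q-1)}$ vanish at 0 and 1, integration by parts gives
$$\int\psi\,d(\mu-\mu_0)=(-1)^q\int_0^1\psi^{(q)}(f-f_0)\,dx. \tag{S.2}$$

Call $H=H_n\ge\ell$ *admissible* if $H^{1+1/p}\le n^{3/4}$ and
$$\Pi(n\|f-f_0\|_n^2\le H\mid\sigma)\ge e^{-H}\qquad\text{for all }\sigma\in\mathcal S.$$
Part (a) of the next lemma is the standard device that Castillo (2008) used for lower bounds.

**Lemma 1.** *Let $H$ be admissible.*

(a) *There is a $C_1$ such that events with prior probability at most $e^{-C_1H}$ have posterior probability tending to zero.*

(b) *Typically $\sigma\in\mathcal S$, $n\|f-f_0\|_n^2\lesssim H+N\ell^2$, $\int\rho\,d\mu\le L+1$, and $\int\rho Z^2\le L+1+\chi$.*

*Proof.* Let $\Lambda$ be the likelihood ratio against the truth, and put $\Delta=n\|f-f_0\|_n^2$. The set $\{\Delta\le H,\ |\sigma-\sigma_0|\le n^{-1/2}\}$ has prior mass at least $e^{-2H}$. On it, $-\log\Lambda$ has mean and variance $O(H)$. By Jensen's and Chebyshev's inequalities (Ghosal and van der Vaart (2007), Lemma 10), $\int\Lambda\,d\Pi\ge e^{-CH}$ with probability tending to one. Since $\int_B\Lambda\,d\Pi$ has expectation $\Pi(B)$, part (a) follows.

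With probability tending to one, $\big||\epsilon|^2-n\sigma_0^2\big|\le\sqrt{n\ell}$, and $|\sum_{i\in I}\epsilon_i|\le3\sigma_0\sqrt{|I|\ell}$ for every run $I$ of consecutive indices. If $u_1\ge\cdots\ge u_k\ge0$, summation by parts then gives
$$\Big|\sum u_i\epsilon_i\Big|\lesssim\sqrt\ell\sum u_i(\sqrt i-\sqrt{i-1})\lesssim\ell\,|u|.$$
The same bound holds on any run where $u$ is monotone and has constant sign.

Cut $[0,1]$ at $O(N)$ points so that each remaining open interval has length at most $1/N$ and $\mu_0$-mass at most $L/N$. Treat the cut points as separate pieces. This gives a piecewise polynomial $f_1$ of degree $q-1$ with $\|f_1-f_0\|_\infty\lesssim N^{-q}$.

On each piece, $f-f_1$ is monotone or convex. The design therefore splits into $O(N)$ runs on which $f-f_1$ is monotone with constant sign. Also, $nN^{-2q}=N$, so $|\sum\epsilon_i(f_1-f_0)(x_i)|\le\ell\sqrt N$ with probability tending to one. Hence, simultaneously for all $f$,
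$$\Big|\sum\epsilon_i(f-f_0)(x_i)\Big|\lesssim\ell\sqrt N(\sqrt\Delta+\sqrt N).$$

The residual sum of squares is thus at least $R+\Delta/2$, where $R=|\epsilon|^2-CN\ell^2$. Consequently,
$$\log\Lambda\le-n\log\frac\sigma{\sigma_0}-\frac R{2\sigma^2}+\frac{|\epsilon|^2}{2\sigma_0^2}-\frac\Delta{4\sigma^2}.$$
The first three terms sum to at most $-cn$ outside $\mathcal S$. Their maximum over all $\sigma$ is $O(N\ell^2)$. The lower bound on $\int\Lambda\,d\Pi$ now gives the first two claims in (b). The others follow from (S.1), from (S.2) with $\psi=\rho$, and from $Z^2\le T_\chi(Z)+\chi$. ∎

### S2. Proof of Theorem 1

For $0<h\le1$ and $t\in[0,1]$, define the even, 2-periodic bump
$$B_t(x)=\sum_{k\in\mathbb Z}\left\{e^{-(x-t-2k)^2/2h^2}+e^{-(x+t-2k)^2/2h^2}\right\}.$$
Its cosine coefficients are $\sqrt{2\pi}\,he^{-\pi^2j^2h^2/2}\varphi_j(t)$. Let $G=\sum A_kB_{t_k}$, with the $t_k$ at least $h$ apart, and write $G_j$ for its coefficients. If $\gamma\le h$, then $e^{j\gamma}\lesssim e^{\pi^2j^2h^2/2}$, and so
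$$\sum_{j\ge0}G_j^2e^{j\gamma}\lesssim h\sum_{k,k'}A_kA_{k'}B_{t_k}(t_{k'})\lesssim h\sum_kA_k^2. \tag{S.3}$$
The last step holds because the matrix $B_{t_k}(t_{k'})$ has bounded row sums.

The next lemma localizes a small-ball bound of the kind used by van der Vaart and van Zanten (2009).

**Lemma 2.** *Fix $\sigma\in\mathcal S$, $1/n\le h\le1$, $\gamma\in[h/2,h]$, and $s=\tau^2/\gamma\le n$. Let $U$ be a union of at most $K\ge1$ intervals of length at most $h\ell$, and let $G=\sum G_j\varphi_j$. The event*
$$|Z-G|\le n^{-10}\text{ on }U,\qquad |Z-G|\le n^{-10}+\ell\sqrt s\text{ on }[0,1]$$
*has conditional probability at least $\exp\{-C(K\ell^3+G_0^2+\tau^{-2}\sum_{j\ge1}G_j^2e^{j\gamma})\}$.*

*Proof.* Requiring $|\theta_0-G_0|\le n^{-10}/2$ costs a factor $e^{-C(\ell+G_0^2)}$. Put $W=Z-\theta_0$. By the Cameron–Martin formula, shifting a symmetric event for $W$ by $G-G_0$ multiplies its probability by at least $\exp\{-\sum_{j\ge1}G_j^2e^{j\gamma}/(2\sigma\tau^2)\}$. It remains to treat $W$ with no shift.

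Cover $[0,1]$ by $O(1/\gamma)$ intervals of radius $\gamma/(8\pi)$, of which $O(K\ell)$ meet $U$. The process $W$ is analytic in the strip $|\mathrm{Im}\,x|<\gamma/(2\pi)$. Since $\sum_jj^{2r}e^{-j\gamma}\le e(2r)!\,\gamma^{-2r-1}$, the Taylor coefficient
$$c_r=W^{(r)}(y)(\gamma/8\pi)^r/r!$$
at a midpoint $y$ has standard deviation $O(4^{-r}\sqrt s)$. If $|c_r|\le\delta2^{-r-1}$ for all $r$, then $|W|\le\delta$ on that interval.

Šidák's (1967) inequality states that $P(|X_i|\le u_i\text{ for all }i)\ge\prod P(|X_i|\le u_i)$ for centered, jointly normal variables. The product over $r$ is at least $e^{-C\ell^2}$ when $\delta=n^{-10}/2$. It is at least $1-n^{-2}$ when $\delta=\ell\sqrt s$. Use the first choice on the intervals that meet $U$ and the second on all intervals. ∎

We now show that $H=Cn^\kappa\ell^4$ is admissible. Theorem 1 then follows from Lemma 1(b), with all bounds uniform in $f_0$. Put
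$$K=\lceil n^\kappa\rceil,\qquad w=1/\lceil K^{1+1/p}\rceil,\qquad h=w/\ell.$$
Since $\kappa(1+1/p)\le2/3$, we have $h\ge1/n$ and $H^{1+1/p}\le n^{3/4}$. Divide $[0,1]$ into cells $I_k$ of length $w$, with midpoints $t_k$. Each cell contains $O(nw)$ design points.

*Step 1. A sparse measure.* Suppose the mass in an interval is moved to its two endpoints, preserving total mass and mean. The associated function changes only on that interval, and by at most the mass times the length to the power $q-1$.

Apply this operation to each interval $(t_k,t_{k+1})$. Move the mass of the two outer half cells to the nearest midpoint. After an adjustment of the intercept, this also changes the function only locally. By (2.5), the squared error in $\|\cdot\|_n$ is $O(w^{2q-1}V_{\mu_0}(w))=O(w^{2b})$. The squared weights sum to $O(w^d)$.

Next, form $O(K)$ groups of consecutive midpoints. Each group is either a single point or has mass at most $L/K$ and diameter at most $1/K$. Apply the same operation to each group, which adds a uniform error $O(K^{-q})$. The result is a measure $\sum\nu_k\delta_{t_k}$ with $O(K)$ nonzero weights and
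$$\sum\nu_k\le L,\qquad\sum\nu_k^2\lesssim w^d+K^{-1}.$$

Spreading each atom symmetrically within its cell adds a squared error $O(w^{2q-1}\sum\nu_k^2)$. Every such spreading therefore gives a function $f_*$ with
$$\|f_*-f_0\|_n^2\lesssim K^{-2q}+w^{2b}\lesssim K/n. \tag{S.4}$$

*Step 2. Pulses.* Fix hyperparameters with
$$\gamma\in[h/2,h],\qquad K\ell^4\tau^2\in[1,2],\qquad\chi\in[K^{1/p},K^{1/p}+1],$$
except that $\chi=0$ when $p=\infty$. This set has prior probability at least $e^{-CK\ell^4}$.

Let $P_k(x)=A_ke^{-(x-t_k)^2/2h^2}$. If $\nu_k=0$, take $A_k=0$. Otherwise, choose $A_k>0$ so that $\int_{\mathbb R}T_\chi(P_k)=\nu_k$. The integral is continuous in $A_k$, vanishes at $A_k^2=\chi$, and is at least $hA_k^2$ when $A_k^2\ge e\chi$. A solution therefore exists with $A_k^2\le e\chi+\nu_k/h$.

Put $G=\sum A_kB_{t_k}$. Then $h\sum A_k^2\lesssim K\chi h+L\lesssim1$, so (S.3) is $O(1)$. Since $w/h=\ell$, we also have $|G-P_k|\le n^{-10}$ on $I_k$.

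*Step 3. Prior mass.* Let $U$ be the union of the cells with $\nu_k>0$, or all $K$ cells when $p=\infty$. The event in Lemma 2 has probability at least $e^{-CK\ell^4}$. Suppose it occurs. When $p<\infty$, we have $\ell\sqrt s\lesssim\sqrt{\chi/\ell}$, so $f^{(q)}=0$ outside $U$.

On a cell in $U$, $|Z-P_k|\le2n^{-10}$, and hence $|Z^2-P_k^2|\lesssim n^{-9}$. When $\chi>0$, the indicators in $T_\chi(Z)$ and $T_\chi(P_k)$ differ only where $|P_k-\sqrt\chi|\le2n^{-10}$. That set has length $O(hn^{-5})$, and both functions are $O(\chi)$ on it. The mass of $T_\chi(P_k)$ outside $I_k$ is at most $n^{-10}$.

Thus $\mu$ is within $O(n^{-4})$, in total variation, of a symmetric spreading of the atoms. Finally, $\beta_0$ and $\alpha$ are within $1/n$ of the values for $f_*$ with probability at least $e^{-C\ell}$. Together with (S.4), this proves admissibility. ∎

### S3. Proofs of Theorems 2 and 3

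**Lemma 3.** *If $H$ is admissible, there is a $C_2$ such that typically*
$$\tau^{-2}\lesssim H,\qquad\chi\lesssim H^{1/p},\qquad\gamma^{-1}\lesssim H+\frac{1+\chi}{\tau^2},\qquad\sum_{j>C_2(1+\chi)H\ell}\theta_j^2\le n^{-10}.$$

*Proof.* The first two bounds follow from Lemma 1(a) and the prior tails.

Given the hyperparameters, let $m(u)$ count the indices $j\ge1$ for which $\theta_j$ has variance at least $u$. Then $Z$ is distributed as $\sqrt u\sum_{j=1}^{m(u)}\xi_j\varphi_j$ plus an independent process, where the $\xi_j$ are standard normal. By Anderson's (1955) inequality, adding that process cannot increase the probability of a symmetric convex set.

The quadratic form $Q=\int\rho(\sum\xi_j\varphi_j)^2$ has eigenvalues in $[0,1]$ and trace at least $m(u)/4$. Hence $Ee^{-Q}\le e^{-m(u)/8}$, and
$$P\left(\int\rho Z^2\le L+1+\chi\right)\le\exp\left\{\frac{L+1+\chi}u-\frac{m(u)}8\right\}.$$
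By Lemma 1, for any one choice of $u$ as a function of the hyperparameters, typically $m(u)\lesssim H+(1+\chi)/u$. The choice $u=\sigma\tau^2/e$ gives the third bound.

Now take $u=c/H$, with $c$ so small that typically $\sigma\tau^2\ge eu$. Then $m=m(u)\lesssim(1+\chi)H\lesssim n$. Since $\sigma\tau^2e^{-(m+1)\gamma}<u$, we have $\gamma\ge1/(m+1)$. For $j>m$, the variance of $\theta_j$ is therefore at most $ue^{-(j-m-1)/(m+1)}$.

For large $C_2$, the sum in the lemma has conditional mean at most $n^{-12}$. As a nonnegative Gaussian quadratic form, it exceeds $n^{-10}$ with probability $O(e^{-n^2/4})$. Apply Lemma 1(a). ∎

**Lemma 4.** *Let $f_0$ be singular of order $d$. There is a $c>0$ with the following property. If $M\le n$ is a large integer, and*
$$\sum_{j>M}\theta_j^2\le n^{-10},\qquad\int\rho Z^2\le n,\qquad\chi\le cM^{(1-d)/2},$$
*then $\|f-f_0\|_2\ge cM^{-b}$.*

*Proof.* Put $u_j=\int\rho\varphi_j\,d\mu_0$ and $v_j=\int\rho\varphi_j\,d\mu$. The Fejér kernel $\sum_{j<R}(1-j/R)\varphi_j(x)\varphi_j(y)$ is nonnegative. It is at least $cR$ when $|x-y|\le1/R$, and it is at most $CR(1+R|x-y|)^{-2}$. Integrating it twice against $\rho\mu_0$, and using (2.5) and (2.6), gives $\sum_{j\le R}u_j^2\asymp R^{1-d}$. Since $d<1$, there is a constant $C_3$ such that
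$$\sum_{j\in\mathcal J}u_j^2\gtrsim M^{1-d},\qquad\mathcal J=\{j:3M<j\le C_3M\}.$$

Let $Z_M=\sum_{j\le M}\theta_j\varphi_j$, and write
$$T_\chi(Z)=Z_M^2+(Z^2-Z_M^2)-Z^2I(Z^2\le\chi).$$
The first term contributes nothing to $v_j$ for $j\in\mathcal J$, because $\rho Z_M^2$ has degree at most $2M+2$. The second contributes $O(n^{-4})$ to each $v_j$. By Bessel's inequality, the third contributes a vector of norm at most $\chi$. For small $c$, it follows that $\sum_{\mathcal J}(u_j-v_j)^2\gtrsim M^{1-d}$.

Apply (S.2) to $\psi=\rho\sum_{\mathcal J}e_j\varphi_j$, where $e$ is the unit vector in the direction of $u-v$. This is a cosine polynomial of degree $O(M)$ with $\|\psi\|_2\le1$, so $\|\psi^{(q)}\|_2\lesssim M^q$. Therefore $M^{(1-d)/2}\lesssim M^q\|f-f_0\|_2$. ∎

Take $H=Cn^\kappa\ell^4$, and let $X=X_n$ satisfy $1\le X\lesssim H^{1/p}$. Use Lemmas 1, 3 and 4 with $M=\lceil2C_2XH\ell\rceil$. They show that typically
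$$\chi\le X\quad\Longrightarrow\quad\|f-f_0\|_2\gtrsim(XH\ell)^{-b}, \tag{S.5}$$
provided that $X=o\{(XH)^{(1-d)/2}\}$.

*Proof of Theorem 2.* If $X=n^{\kappa/p+o(1)}$, the proviso holds because $(p+1)(1-d)>2$. Also, $n^{-\kappa b(1+1/p)}=r_n$. Take $X=CH^{1/p}$, which typically exceeds $\chi$. Then (S.5) and (S.1) give the lower bound on the rate.

For $p<\infty$, take $X=n^{\kappa/p}\ell^{-C}$ with $C$ large. The conclusion of (S.5) then contradicts Theorem 1, so typically $\chi>X$. Lemma 3 gives the upper bound on $\chi$. ∎

*Proof of Theorem 3.* Since $b<q$ and $p<\infty$, we have $\kappa<1/(1+2b)$, that is, $\kappa b<(1-\kappa)/2$. Choose $\eta>0$ so that
$$4\eta<\min\{\kappa/p,\ \kappa(1-d)/2\},\qquad(\kappa+4\eta)b<(1-\kappa)/2.$$
With $X=n^{4\eta}$, (S.5) and Theorem 1 show that typically $\chi>n^{4\eta}$. Outside $E$ we have $f^{(q)}>\chi$. Hence
$$|E^c|^3\lesssim\int_{E^c}\rho\le\chi^{-1}\int\rho\,d\mu\le(L+1)n^{-4\eta},$$
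and $|E^c|<n^{-\eta}$ for large $n$. ∎

### S4. Proof of Theorem 4

The posterior could create false flat regions in two ways. A smooth $Z$ could cross the threshold unusually often, or a rapidly varying $Z$ could produce many unusually small pulses. We show that both have less prior probability than a smooth fit.

*Step 1. The smooth fit.* Extend $g=f_0^{(q)}$ to an even, 2-periodic function, and extend $f_0$ by integration. Let $k$ be twice the $N(0,1)$ density minus the $N(0,2)$ density. It has integral one, and its first three moments vanish. Put $h=n^{-1/(2q+2a+1)}$ and $k_h=h^{-1}k(\cdot/h)$.

Taylor's theorem gives $\|f_0*k_h-f_0\|_\infty\lesssim h^{q+a}$. When $q=2$, the two functions have the same derivative at zero, by symmetry.

The function $g*k_h$ is entire, and $|g*k_h(x+iy)-g(x)|\lesssim h^a$ for $|y|\le h$. Hence $G=\sqrt{g*k_h}$ is analytic and bounded in this strip, and $|G_j|\lesssim e^{-\pi jh}$.

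Apply Lemma 2 with $U=[0,1]$, $\tau^2\in[1,2]$, $\gamma\in[h/2,h]$, and $\chi\le\min g/4$. On the resulting event, $f^{(q)}=Z^2=g*k_h+O(n^{-10})$. Matching $\beta_0$ and $\alpha$ as before shows that $H=Ch^{-1}\ell^3$ is admissible. Fix $\eta>0$ with $H\le N^{1-4\eta}$. By Lemma 1, typically $\|f-f_0\|_2\lesssim N^{-q}\ell$.

*Step 2. Local masses.* Divide $[0,1]$ into $m$ equal, closed blocks, where $m\to\infty$ and $m\le N^{1-\eta}$. For each interior block $I$, use two smooth bumps of width $O(1/m)$ in (S.2). One is supported in $I$, and the other equals one on $I$. Summed over blocks, the squares of (S.2) are $O(m^{2q-1}N^{-2q}\ell^2)=o(1/m)$. Since $g$ is bounded above and away from zero, typically
$$0<\mu(I)\le C/m\qquad\text{for all but }o(m)\text{ blocks}. \tag{S.6}$$
Below we also assume that $|\theta_j|\le nj\,\mathrm{sd}(\theta_j)$ for all $j\ge1$. This fails with conditional probability at most $e^{-n}$.

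*Step 3. The case $1/\gamma\le N^{1-2\eta}$.* This step is an overcrowding estimate. Jensen's formula was used for such estimates by Basu, Dembo, Feldheim and Zeitouni (2020).

Take $m=\lfloor N^{1-\eta}\rfloor$, and suppose that (S.6) holds and $|E|\ge\delta$. A block that meets $E$ and has positive mass contains a root of $Z^2=\chi$. We can therefore select roots from at least $\delta m/3$ disjoint blocks, one from each.

Divide $[0,1]$ into $D=\lceil20/\gamma\rceil$ equal cells, with midpoints $y_i$. Then $m/D\gtrsim N^\eta$, and each cell contains at most $2m/D$ selected roots. At least $\delta D/12$ cells must contain $\delta m/(6D)$ or more. By Rolle's theorem, $Z'$ has at least $k=\delta m/(13D)$ zeros in each of these cells.

Let $v=\mathrm{sd}(\theta_1)$. On the complex disc of radius $5/(\pi D)$ about $y_i$,
$$|Z'|\lesssim nv\sum_jj^2e^{-(j-1)\gamma/2+5j/D}\lesssim nvD^3.$$
Each zero in the cell lies within a fraction $\pi/10<1/e$ of this radius. For each of the above cells, Jensen's formula gives
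$$|Z'(y_i)|\le CnvD^3(\pi/10)^k\le ve^{-k}.$$

The $D\times D$ matrix $\{\sqrt2\sin(\pi jy_i)\}$ has orthogonal columns with squared norms at least $D$. Also, $\mathrm{Var}(\theta_j)\ge e^{-20}v^2$ for $j\le D$. The covariance matrix of $\{Z'(y_i)\}$ therefore dominates $e^{-20}v^2I$, and any $r$ of its coordinates have a joint density bounded by $(C/v)^r$.

The event in question thus has conditional probability at most
$$e^{-n}+2^D(Ce^{-k})^{\delta D/12}\le e^{-c_\delta m}.$$
Since $m/H\to\infty$, Lemma 1(a) applies.

*Step 4. The case $J=1/\gamma>N^{1-2\eta}$.* We show that this case has posterior probability tending to zero. By Lemma 3, we may fix hyperparameters for which $s=\tau^2J$ satisfies
$$N^{2\eta}\lesssim J/H\lesssim s\lesssim\chi\lesssim H,\qquad J\lesssim H^2\le n^{2/3}.$$
Take $m=\lfloor N^{1-3\eta}\rfloor$, and fix a grid of mesh $n^{-4}$.

We first claim that, except with probability $2e^{-m}$,
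$$\max_I|Z'|\le\ell J\sqrt s\qquad\text{for all but }m/10\text{ blocks}. \tag{S.7}$$
The coefficient bound in Step 2 gives $|Z''|\lesssim n^3J\sqrt s$. If (S.7) fails, there are $r=\lceil m/20\rceil$ grid points $z_i$ in nonadjacent blocks, and signs, with $\sum\pm Z'(z_i)\ge r\ell J\sqrt s/2$. The identity $\sum j^2z^j=z(1+z)/(1-z)^3$ gives
$$|\mathrm{Cov}\{Z'(x),Z'(y)\}|\lesssim sJ^2(1+J|x-y|)^{-3}.$$
The signed sum therefore has variance $O(rsJ^2)$. A union bound over points and signs gives $(Cn^4)^re^{-cr\ell^2}\le e^{-m}$, which proves the claim.

Consider a block that satisfies both (S.6) and (S.7), and write $\max_I|Z|=\sqrt\chi+t$ with $t>0$. Then
$$\chi\min\left\{\frac t{\ell J\sqrt s},\frac1{2m}\right\}\le\mu(I)\le\frac Cm.$$
Put $\varsigma^2=cJ/H$. Since $\chi\to\infty$ and $\chi\gtrsim s\gtrsim J/H$,
$$0<t\lesssim\frac{\ell J}{m\sqrt s}\lesssim\varsigma\ell\frac Hm\lesssim\varsigma\ell N^{-\eta}. \tag{S.8}$$
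Thus (S.6) and (S.7) force (S.8) on at least $m/4$ even-numbered blocks.

Now use the bumps of Section S2 with $h=\gamma$ and $t_k=k\gamma\in[0,1]$. By (S.3) and $\tau^{-2}\lesssim H$, for small $c$ the map $(A_k)\mapsto\varsigma\sum A_kB_{t_k}$ is a contraction from Euclidean space into the Cameron–Martin space of $Z$. We may therefore write
$$Z=Z^\circ+\varsigma\sum_k\xi_kB_{t_k},$$
where the $\xi_k$ are independent standard normal variables and $Z^\circ$ is an independent Gaussian process.

For an even-numbered block $I$, define $Z_I$ by keeping $Z^\circ$ and only those terms whose $t_k$ is within $1/(3m)$ of $I$. Given $Z^\circ$, the $Z_I$ are independent, and each $Z_I(x)$ with $x\in I$ has variance at least $\varsigma^2/e$. Except with probability $e^{-n}$, all $|\xi_k|\le n$. In that case $|Z-Z_I|\le1/n$ on $I$, because $J/m\ge N^\eta$. On a block that satisfies (S.7) and (S.8), the grid maximum of $|Z_I|$ is then within $C\varsigma\ell N^{-\eta}$ of $\sqrt\chi$.

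Nazarov's inequality applies to any $r$ jointly normal variables with arbitrary means and variances at least $\lambda^2$. It states that their maximum falls in a given interval of length $u$ with probability at most $u(\sqrt{2\log r}+2)/\lambda$ (Chernozhukov, Chetverikov and Kato (2017)). Apply it to the values of $\pm Z_I$ on the grid. Given $Z^\circ$, each block has probability $O(\ell^{3/2}N^{-\eta})$, independently of the others.

The conditional prior probability of (S.6) is therefore at most
$$2e^{-m}+e^{-n}+2^m(C\ell^{3/2}N^{-\eta})^{m/4}\le4e^{-m}.$$
Since $m/H\to\infty$ and (S.6) is typical, Lemma 1(a) excludes this case. Steps 3 and 4 together prove the theorem. ∎
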